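# Teaching with Half of the Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher may be allowed to show only some of the examples. We ask how many examples must be allowed to guarantee that any linear threshold function at all can be taught exactly. For all large $n$, the answer is one more than half of $\{0,1\}^n$. Some sets of $2^{n-1}$ examples teach no threshold function. Every set of $2^{n-1}+1$ examples teaches $2^{(1-o(1))n^2}$ of them, each with at most $2n$ examples. This matches the total number of threshold functions in the leading term of the exponent. The same holds at any constant density, unless the accessible examples are exponentially concentrated on a hyperplane. We also prove a dichotomy for monotone targets when access is given by an intersection of monotone threshold functions.

## 1 Introduction

In the model of Kundu and Roth [1], an *access function* decides which examples a teacher may show. In *Exact Teaching*, the learner must still identify the target on the whole example space. The results of [1] fix a target and give conditions under which it can be taught. We fix the access function and ask two questions:

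- How many examples must be forbidden so that no linear threshold function can be taught exactly?
- If fewer are forbidden, how many functions remain teachable?

There are easy bounds for the first question. Forbidding the $2^{n-1}$ examples with $x_1=1$ blocks every target. In the other direction, a conjunction of $n$ literals is taught by its positive example and the $n$ neighbors of that example. Blocking all these conjunctions requires at least $2^n/(n+1)$ forbidden examples. We know of no better lower bound in earlier work.

We show that the answer is exactly $2^{n-1}$ for all large $n$. For the second question, forbidding even one example fewer always leaves $2^{(1-o(1))n^2}$ teachable functions. Earlier work, including the sources of our tools, is discussed in Section 6.

### 1.1 Preliminaries

A linear threshold function (LTF) on $\{0,1\}^n$ labels $x$ positive if $w\cdot x\ge\theta$. It is an MLTF if the weights can be taken nonnegative. The hypothesis class is always the class of all LTFs, which has at most $2^{n^2}$ members for $n\ge2$.

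**Definition 1.** *A teaching set for $h$ is a set of examples on which no other LTF agrees with $h$. An example $x$ is accessible by $f:\{0,1\}^n\to\{0,1\}$ if $f(x)=1$. The target $h$ is teachable if it has a teaching set of accessible examples.*

Put $N=n+1$ and $Q=\{\pm1\}^N$, and identify an example $x$ with the pair $\pm(2x-\mathbf 1,1)$. The accessible examples form a set $D=-D\subseteq Q$. The LTFs become the functions $\operatorname{sign}(w\cdot x)$, where $w\cdot x\neq0$ on $Q$.

We write $\mu(X)$ for the density of a set $X$ in its cube. For a set $J$ of coordinates, the *fiber* of $X\subseteq Q$ over $u\in\{\pm1\}^J$ is $\{y:(u,y)\in X\}$.

**Definition 2.** *A switch is a vector $\delta=e_a-e_b$ with $a\ne b$. A point $x\in Q$ is free at $\delta$ if $x_a\neq x_b$. Flipping $\delta$ then exchanges these two entries, which changes $x$ by $\pm2\delta$. For a set $\Delta$ of switches with disjoint supports, $X[\Delta]$ is the set of points of $X$ that are free at all of $\Delta$ and stay in $X$ when any subset of $\Delta$ is flipped.*

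We use the following form of the Littlewood–Offord inequality.

**Fact 1** (Erdős [2]). *If $|a_1|,\dots,|a_s|\ge a>0$, a sum $\sum\pm a_i$ with independent fair signs lies in a given open interval of length $2a$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$.*

## 2 How much of the example space does the teacher need?

There is one obvious obstruction.

**Lemma 2.1.** *If all accessible examples lie in an affine hyperplane, no LTF is teachable.*

*Proof.* Add a large positive or negative multiple of the equation of the hyperplane to a representation of the target. The accessible labels do not change, and an example off the hyperplane can receive either label. ∎

Our main result is that no smaller forbidden set blocks every target.

**Theorem 2.2.** *Let $\varepsilon>0$ and let $n$ be large enough. If more than $2^{n-1}$ examples are accessible, then at least $2^{(1-\varepsilon)n^2}$ LTFs are teachable with at most $2n$ examples each.*

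Every teaching set has at least $n+1$ examples [3], so the number of examples is optimal within a factor of two. Most of the work goes into a result that holds at every constant density.

**Theorem 2.3.** *For all $\beta,\varepsilon>0$ there is $\kappa>0$ such that the following holds for large $n$. Suppose that at least $\beta2^n$ examples are accessible, and that every affine hyperplane misses at least $2^{(1-\kappa)n}$ of them. Then at least $2^{(1-\varepsilon)n^2}$ LTFs are teachable with at most $2n$ examples each.*

It is not enough that every hyperplane misses one accessible example. Take all examples with $x_1=x_2=0$, together with $(1,0,p)$ and $(0,1,q)$ for some $p\ne q$. Represent the target with nonzero weights. The labels of $(1,0,\cdot)$ are forced only if $(1,0,p)$ is positive and $p$ minimizes the remaining weighted sum, or it is negative and $p$ maximizes that sum. The same holds for $q$, so the two labels must differ. The first two weights can then tend to infinity with opposite signs, and the labels of $(1,1,\cdot)$ are not forced.

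For the access functions studied in [1], we can also make the targets monotone.

**Theorem 2.4.** *For all $m$ and $\varepsilon>0$ there is $\kappa>0$ such that the following holds for large $n$. Let the access function be an intersection of $m$ MLTFs that accepts at least $2^{(1-\kappa)n}$ examples. If some example with exactly one zero is inaccessible, no LTF is teachable. Otherwise at least $2^{(1-\varepsilon)n^2}$ MLTFs are teachable with at most $2n$ examples each.*

## 3 Exact Teaching an LTF when the accessible set is far from every hyperplane

This section proves Theorem 2.3. We may assume $\beta,\varepsilon\le1$.

We choose the examples first and the target afterwards. Two examples $y\pm\delta_0$ with opposite labels tell the learner that $|w\cdot y|<w\cdot\delta_0$. A small fraction of the examples will force $w\cdot\delta_0$ to be exponentially small compared with $w$. Such pairs then act as very precise linear equations. The main difficulty is to show that no other point of the cube is close enough to the target hyperplane to escape them.

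### 3.1 A ruler

Let $d\ge16$ be a power of two, and let $A$ be a $d\times d$ Hadamard matrix, so that $A^{\mathsf T}A=dI$. A *block* consists of $2d+1$ variables $a_0,\dots,a_d,z_1,\dots,z_d$, in this order. With $z_0=a_d$, its equations are

$$z_i-4z_{i-1}=\sum_{j=1}^dA_{ij}a_{j-1},\qquad a_j=\sum_{i=1}^dA_{ij}(z_i-4z_{i-1})\qquad(1\le i,j\le d).$$

A *ruler* is a sequence of $b$ blocks joined by *link* equations: the first variable of each block is four times the last variable of the previous block. It has $L=b(2d+1)$ variables and $L-1$ equations. All coefficients are integers of absolute value at most 5, whatever $d$ is.

**Lemma 3.1.** *There are positive integers $\gamma\ge d^d$ and $C_0$, depending only on $d$, with the following properties.*

1. *The solutions are the multiples of a positive vector $v$ with $v_{i+1}\ge3v_i$. The first variable of block $\ell$, for $0\le\ell<b$, has value $v_1\gamma^\ell$.*
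2. *If $w_1,\dots,w_L$ satisfy each equation to within $5\eta$, then $|w_i-sv_i|\le C_0\eta$ for all $i$, where $s=w_L/v_L$.*

*Proof.* Substituting the first family of equations into the second gives $a_j=da_{j-1}$. So the solutions of a block form a line, parametrized by $a_0$. For $a_0>0$ we have $|z_i-4z_{i-1}|\le\sum_{j<d}a_j\le z_0$, and induction gives $z_i\ge3z_{i-1}$. Take $\gamma=4z_d/a_0$.

For part 2, the error $e=w-sv$ satisfies the equations to within $5\eta$, and $e_L=0$. The variables of a block depend linearly on its last variable and the residuals of its equations. Since $v$ is increasing, within a block we have $|e_i|\le|e_{\rm last}|+C_1\eta$ for an integer $C_1=C_1(d)$. If $|e_{\rm last}|\le(C_1+5)\eta$, the last error of the previous block is at most $(2C_1+10)\eta/4\le(C_1+5)\eta$. Downward induction gives $C_0=2C_1+5$. ∎

### 3.2 Finding switches in the accessible set

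**Lemma 3.2.** *If $\mu(X)\ge\beta$, any set $I$ of $\lceil9/\beta^2\rceil$ coordinates supports a switch $\delta$ with $\mu(X[\delta])\ge\beta^2/9$.*

*Proof.* For uniform $z\in Q$, let $\xi$ count the $a\in I$ with $z_a=-1$ and $z+2e_a\in X$. By Cauchy–Schwarz,

$$\mathbb E\xi=\mathbb E\big[1_X(x)\,|\{a\in I:x_a=1\}|\big]\ge\beta|I|/2-\sqrt{|I|}/2\ge\beta|I|/3\ge2.$$

Hence $\mathbb E\,\xi(\xi-1)\ge\beta^2|I|^2/18$. So some distinct $a,b$ are both counted with probability at least $\beta^2/18$. Each such $z$ gives two points of $X[e_a-e_b]$. ∎

Fix a switch $\delta_0$ with $\mu(D[\delta_0])\ge\beta_0:=\beta^2/9$.

**Lemma 3.3.** *There are a set $J\supseteq\operatorname{supp}\delta_0$, of size bounded in terms of $\beta$, and $u\in\{\pm1\}^J$ such that the fiber $Y$ of $D[\delta_0]$ over $u$ has density at least $\beta_0$, and no affine hyperplane contains more than $3/4$ of $Y$.*

*Proof.* Start with the densest fiber over $\operatorname{supp}\delta_0$. Suppose a hyperplane contains more than $3/4$ of the current fiber. By Fact 1, its equation involves at most $(4/(3\beta_0))^2$ coordinates. It accepts at most half of their assignments, so fixing the best assignment multiplies the density by at least $3/2$. This can happen only boundedly often. ∎

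Let $u^\circ$ be $u$ with the two entries on $\operatorname{supp}\delta_0$ replaced by zero.

The vectors in $\{\pm1\}^J$ over which $D$ has a fiber of density at least $2^{-\kappa N}$ span $\mathbb R^J$. Otherwise $D$ would have density less than $2^{-\kappa N}$ outside some hyperplane through the origin, contrary to the hypothesis. Fix a basis $u^{(1)},\dots,u^{(|J|)}$ among these vectors.

**Lemma 3.4.** *There is $\alpha_0=\alpha_0(\beta)>0$ such that the following holds for fixed $d$, fixed $\alpha\le\alpha_0$ and large $N$. There are switches $\delta_1,\dots,\delta_L$ with disjoint supports outside $J$, forming $b=\lfloor\alpha N/(2d+1)\rfloor$ consecutive blocks of $2d+1$ switches, such that these sets have density at least some $c(\beta,d)>0$:*

- *$D[\delta_0,\Delta]$, for every block $\Delta$;*
- *$D[\delta_0,\delta_i]\cap D[\delta_0,\delta_{i+1}]$, whenever $\delta_i$ ends a block and $i<L$.*

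*Proof.* Build $\lfloor N/(5(2d+1))\rfloor$ blocks. For each one, start from $D[\delta_0]$ and apply Lemma 3.2 on unused coordinates $2d+1$ times. Place the two switches found first at the two ends of the block. If these are $\delta,\delta'$, the set $Z=D[\delta_0,\delta,\delta']$ has density at least a constant $\beta_2>0$ that depends on $\beta$ but not on $d$.

Join two blocks if their sets $Z$ intersect in density at least $\beta_2^2/2$. Among any $q=\lceil2/\beta_2\rceil$ blocks, two are joined. Indeed, the number $\xi$ of their sets that contain a random point satisfies $\mathbb E\,\xi(\xi-1)\ge q^2\beta_2^2/2$.

Partition this graph into as few paths as possible. Their starting vertices are pairwise nonadjacent, so there are fewer than $q$ paths. The longest contains the required sequence of blocks, with $\alpha_0=1/(6q)$. ∎

We fix the constants in the following order:

$$\alpha=\min(\alpha_0,\varepsilon/100),\qquad \log_2d\ge40/\alpha,\qquad t=\gamma^3,\qquad K=10(C_0+1).$$

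Then $\kappa$ is taken small enough, and $N$ large enough. Below, $c$, $C$ and implied constants depend only on $\beta$ and $\varepsilon$. Since $db\ge\alpha N/3$,

$$\gamma^{b/6}\ge4^N.\tag{1}$$

Scale the ruler solution so that $v_1=2K$, and put $v_0=1$. Let $V=\operatorname{span}(\delta_0,\dots,\delta_L)$. We identify a ruler equation $\sum c_iw_i=0$ with the vector $\rho=\sum c_i\delta_i$.

### 3.3 The algorithm

The examples are sampled in *groups*. A group is a $2k\times N$ matrix, specified by prescribed entries in a set $T$ of columns and by sets $Y_1,\dots,Y_k\subseteq\{\pm1\}^{[N]\setminus T}$.

In its *reference distribution*, the columns outside $T$ are independent. In each of them, the first $k$ entries are fair signs and the last $k$ are a uniformly random rearrangement of the first $k$. The *actual distribution* conditions on the event that, for each $j$, rows $j$ and $k+j$ lie in $Y_j$ when restricted to these columns.

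Outside $T$, the two halves are independent and identically distributed given the column sums. By Cauchy–Schwarz, the conditioning event therefore has probability at least $\prod_j\mu(Y_j)^2$. The *difference* of a group is the sum of its first $k$ rows minus the sum of its last $k$ rows. It vanishes outside $T$.

Call a row $y$ *paired* if both $y+\delta_0$ and $y-\delta_0$ lie in $D$. Each row receives a *target value*. We use three kinds of groups as above, and a fourth kind with a single row.

**Equation groups.** For each ruler equation $\rho$ there is a group with $k=5$, difference $2\rho$ and all target values 0. The entries on $\operatorname{supp}\delta_0$ are zero.

For an equation inside a block $\Delta$, let $T$ be the support of $\delta_0$ and $\Delta$. Let every $Y_j$ be the fiber of $D[\delta_0,\Delta]$ over an assignment free at these switches. This fiber is the same for all such assignments. At each switch $\delta_i\in\Delta$, give rows $j$ and $5+j$ the entries $\operatorname{sign}(c_i)\delta_i$ and $-\operatorname{sign}(c_i)\delta_i$ if $j\le|c_i|$. Otherwise give both the entries $\delta_i$.

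For a link $\rho=\delta_{i+1}-4\delta_i$, let $T$ be the support of $\delta_0,\delta_i,\delta_{i+1}$. Let every $Y_j$ be the densest fiber of $D[\delta_0,\delta_i]\cap D[\delta_0,\delta_{i+1}]$. Using the corresponding assignment and its single flips, make one pair of rows differ by $2\delta_{i+1}$ and four pairs differ by $-2\delta_i$.

In both cases all rows are paired.

**The gauge group.** This group has $k=K$ and difference $2\delta_1$. It is built like an equation group inside the first block, so its rows are paired. The target values are $2$ in the first half and $-2$ in the second.

**Rare groups.** For each $u^{(j)}$ there is a group with $k=2$, $T=J$, rows $x,y,x',y'$ and difference 0. The rows $x,x'$ equal $u^{(j)}$ on $J$, and $Y_1$ is the fiber of $D$ over $u^{(j)}$. The rows $y,y'$ equal $u^\circ$ on $J$, and $Y_2=Y$. Thus $x,x'\in D$, and $y,y'$ are paired. The target values are $\frac12,-\frac12,-\frac12,\frac12$.

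**Fillers.** A filler is a single paired row $(u^\circ,y)$ with target value 0. Here $y$ is uniform in $Y$. In the reference distribution, $y$ is uniform in the whole cube.

All groups are independent. Each conditioning event has probability at least $2^{-3\kappa N}$. Hence replacing the reference distribution by the actual one in at most $t$ groups multiplies any probability by at most

$$2^{3\kappa tN}.\tag{2}$$

In each group other than a filler, call all rows but the last *retained*. The last row is a combination of the retained rows and $V$. Let $R$ be $N-\dim V$ minus the number of retained rows. Then

$$R=N-10L-O(1)\ge(1-11\alpha)N.$$

A set $S$ of $R$ fillers is *admissible* if $S$, the retained rows and $\delta_0,\dots,\delta_L$ form a basis of $\mathbb R^N$. The groups *in use* are the fillers in $S$ and all groups of the other kinds.

---

**Algorithm 1** Compute a target and an accessible teaching set

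1. Sample the equation groups, the gauge group, the rare groups and $R+\lceil\sqrt N\rceil$ fillers.
2. Choose an admissible set $S$. Fail if there is none.
3. Find $w^*$ such that $w^*\cdot\delta_i=v_i$ for $0\le i\le L$, and $w^*\cdot y$ is the target value of $y$ for every row $y$ in use.
4. Present $y+\delta_0$ and $y-\delta_0$ for each paired row $y$ in use, and present $x,x'$ from each rare group. Label these examples by $h=\operatorname{sign}(w^*\cdot x)$.

---

Step 3 has a unique solution, because the target values in each group agree with the value of $w^*$ on its difference. There are $N-1+|J|$ rows in use, of which $2|J|$ are unpaired. So Step 4 presents $2(N-1)=2n$ examples, all accessible.

**Theorem 3.5.** *There is an event of probability $1-o(1)$ on which $h$ is an LTF and the examples of Algorithm 1 form a teaching set for it. For each fixed LTF $h_0$, the probability that this event holds and $h=h_0$ is at most $2^{-(1-12\alpha)N^2}$.*

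This implies Theorem 2.3.

### 3.4 Proof of correctness

Write $G_g$ for the matrix of group $g$. Its *patterns* are the possible values of an unprescribed column. For a filler they are $\pm1$. Otherwise they are the sign vectors whose two halves have equal sums.

The set of patterns is symmetric. Its span $U_g$ is $\mathbb R$ for a filler, and the orthogonal complement of $(1^k,(-1)^k)$ otherwise. A column is *outer* if it lies outside $J$ and outside all switches. At least $0.9N$ columns are outer.

**Lemma 3.6.** *With probability $1-o(1)$:*

1. *for any set of at most $t$ groups, every combination of their patterns occurs in some outer column;*
2. *an admissible set exists.*

*Proof.* Under the reference distribution, part 1 fails for a given set of groups with probability at most $Ce^{-cN}$. Apply (2) with $\kappa$ small, and take a union bound over the $N^{O(1)}$ sets.

For part 2, we first show that the retained rows are independent modulo $V$. Expose the non-filler groups one at a time, restricted to the outer columns. Let $F$ be the span of the earlier rows, so $\dim F\le N/10$. We must exclude $\lambda^{\mathsf T}G_g\in F$ for nonzero $\lambda\in U_g$.

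Choose a set $I$ of $\dim F$ coordinates that determine the vectors of $F$, say by $\phi_i=\sum_{j\in I}c_{ij}\phi_j$. Expose the columns $G^j$ of $G_g$ for $j\in I$. Such a $\lambda$ is orthogonal to $G^i-\sum_{j\in I}c_{ij}G^j$ for every other outer column $i$, and there are at least $N/2$ of these.

Under the reference distribution these vectors are independent translates of random patterns. The patterns affinely span $U_g$, so each vector leaves any given proper subspace of $U_g$ with probability at least $c$. They therefore span $U_g$ except with probability $Ce^{-cN}$. Again apply (2) and a union bound.

Now let $F$ be the span of $V$ and the retained rows, and add fillers to it one at a time. If $F$ contains $(u^\circ,y)$ for all $y\in Y$, it contains $\mathbb R^{[N]\setminus J}$, because $Y$ affinely spans that space. The rare groups then give $F=\mathbb R^N$.

So while $F$ has codimension $j\ge1$, Lemma 3.3 shows that the next filler lies in $F$ with probability at most $3/4$. This probability is also at most $C2^{-j}$, because $F$ contains at most $2^{\dim F}$ possible fillers. The expected number of wasted fillers before reaching full rank is therefore $O(1)$. Markov's inequality finishes the proof. ∎

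Fix an admissible $S$. Each $x\in Q$ has a unique expansion over the groups in use,

$$x=\sum_g\lambda_g^{\mathsf T}G_g+\sum_{i=0}^L\nu_i\delta_i,\qquad\lambda_g\in U_g,\qquad\nu_i=\tfrac12\,\delta_i\cdot\Big(x-\sum_g\lambda_g^{\mathsf T}G_g\Big).\tag{3}$$

Put $\Lambda(x)=\max(1,\max_g\|\lambda_g\|_1)$. Call $x$ *local* if at most $t$ of the $\lambda_g$ are nonzero, and *remote* otherwise. Admissibility and the vectors $\lambda_g$ depend only on the rows modulo $V$.

**Lemma 3.7.** *Assume part 1 of Lemma 3.6. Up to sign, every local point is obtained from a presented example by flipping some of $\delta_0,\dots,\delta_L$.*

*Proof.* The outer columns show that $\sum_g\lambda_g\cdot\sigma_g=\pm1$ for all choices of patterns $\sigma_g$. If two of the $\lambda_g$ were nonzero, changing the signs of their patterns would produce at least three values. So exactly one is nonzero.

For a filler, $\lambda_g=\pm1$. For any other group, negate the second half of the entries, so that the patterns become all sign vectors with sum zero. Exchanging two unequal entries of a pattern shows that any two entries of $\lambda_g$ differ by $0$ or $\pm1$. Hence $\lambda_g\cdot\sigma=\pm\sum_{j\in I}\sigma_j$ for a set $I$ with $1\le|I|\le k$. This sum can equal $|I|$, so $|I|=1$.

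Thus $\pm x$ is congruent modulo $V$ to a row, and hence to a presented example. Two points of $Q$ that are congruent modulo $V$ differ by flips. ∎

**Lemma 3.8.** *With probability $1-o(1)$, for every admissible $S$, every remote point $x$ satisfies $|w^*\cdot x|\ge N^3\Lambda(x)$.*

*Proof.* Write $\Lambda=\Lambda(x)$.

*Many coefficients are large.* Let $\pi$ replace the two coordinates of each switch by their sum, so that $\ker\pi=V$. Take the $t$ groups with the largest $\|\lambda_g\|_1$. Since $x$ is remote, the images under $\pi$ of $x$ and of the basis rows in these groups are linearly independent. They are boundedly many integer vectors with entries of absolute value at most 2. Cramer's rule, applied to a nonzero maximal minor, gives

$$\Big\|\pi(x)-\sum_{\text{these }g}\pi(\lambda_g^{\mathsf T}G_g)\Big\|_\infty\ge c\Lambda.$$

By (3), the left side is at most $2N$ times the next largest $\|\lambda_g\|_1$. So at least $t+1$ groups have $\|\lambda_g\|_1\ge\Lambda/N^2$. Let $\Gamma$ consist of $t$ of them, excluding the gauge group.

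For $g\in\Gamma$, choose a pattern $\sigma_g$ maximizing $|\lambda_g\cdot\sigma_g|$. This maximum lies between $c\Lambda/N^2$ and $\Lambda$. Hence there is an integer $o_g$ with $0\le o_g\le C\log N$ and

$$\Lambda\le|\lambda_g\cdot\sigma_g|\,\gamma^{o_g}<\gamma\Lambda.\tag{4}$$

There are $2^{o(N)}$ sets $S$, since each omits only $\lceil\sqrt N\rceil$ fillers. So there are $2^{N+o(N)}$ choices of $x,S,\Gamma,(\sigma_g),(o_g)$. Fix one choice, and give the groups in $\Gamma$ their reference distributions. We claim that

$$\Pr\big[S\text{ is admissible, (4) holds, and }|w^*\cdot x|<N^3\Lambda\big]\le4^{-N}.\tag{5}$$

With (2) and $\kappa\le1/(6t)$, this proves the lemma.

*Independent signs at many scales.* For $g\in\Gamma$, let *site* $(g,\ell)$ be the two columns of $G_g$ at the first switch of block $\ell+o_g$. A *level* is a multiple $\ell$ of 5 such that $\gamma^\ell>2N^3$ and all $t$ sites $(g,\ell)$ exist and are unprescribed. Each group prescribes at most one first switch of a block, so there are at least $b/6$ levels.

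A site is *open* if its columns are $(\sigma_g,-\sigma_g)$ or $(-\sigma_g,\sigma_g)$. Sites are open independently. Each is open with probability at least $2^{-20}$, since the groups in $\Gamma$ have at most ten rows.

A level is *rich* if it has at least $4\gamma^2$ open sites. The expected number is at least $2^{-20}\gamma^3\ge8\gamma^2$. By Chebyshev's inequality, a level fails to be rich with probability at most $1/(2\gamma)$.

Condition on which sites are open, and on all entries of all groups outside the open sites. What remains is an independent fair sign at each open site. Changing one sign changes the rows only by multiples of a switch. It therefore affects neither admissibility nor the $\lambda_g$, and we may assume that $S$ is admissible and (4) holds. By (3) and Step 3,

$$w^*\cdot x=\text{constant}+\sum_{(g,\ell)\text{ open}}\pm(\lambda_g\cdot\sigma_g)\,v_1\gamma^{\ell+o_g}.$$

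*Anti-concentration.* Put $a_\ell=\Lambda v_1\gamma^\ell$. The terms at level $\ell$ have absolute values in $[a_\ell,\gamma a_\ell)$. All lower levels together contribute at most $2t\gamma^{-4}a_\ell\le a_\ell/2$. Also $N^3\Lambda<a_\ell/2$.

So $|w^*\cdot x|<N^3\Lambda$ forces the sum at level $\ell$ into an open interval of length $2a_\ell$ that is determined by the higher levels. At a rich level, Fact 1 bounds the probability of this by $1/(2\gamma)$.

Expose the levels from the top down, and then average over which sites are open. The levels are rich independently of each other, so the probability in (5) is at most

$$\Big(\frac1{2\gamma}+\frac1{2\gamma}\Big)^{b/6}\le4^{-N}$$

by (1). ∎

*Proof of Theorem 3.5.* Assume the conclusions of Lemmas 3.6 and 3.8. The vector $w^*$ is nonzero on all presented examples. Let $w$ be any vector with the same strict signs on them. We show that $w\cdot x$ has a nonzero sign, independent of $w$, at every $x\in Q$. Write $w_i=w\cdot\delta_i$ and $\eta=w_0$.

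*What the examples force.* For a paired row $y$ outside the gauge group, $y+\delta_0$ is positive and $y-\delta_0$ is negative. So $|w\cdot y|<\eta$, and in particular $\eta>0$. In a rare group, $w\cdot x>0>w\cdot x'$ and $w\cdot(x-x')=w\cdot(y'-y)<2\eta$. Thus

$$|w\cdot x|<2\eta\quad\text{for every example }x\text{ outside the gauge group.}\tag{6}$$

In the gauge group, $w\cdot y>\eta$ in the first half and $w\cdot y<-\eta$ in the second. The absolute values of these $2K$ numbers add up to $2w_1$. Hence $w_1>K\eta$, and

$$|w\cdot x|<2w_1-(2K-2)\eta\le2(w_1-\eta)\quad\text{for every gauge example }x.\tag{7}$$

Each equation group gives $|w\cdot\rho|<5\eta$. By Lemma 3.1, there is $s$ with $|w_i-sv_i|\le C_0\eta$ for all $i\ge1$. Since $w_1>K\eta$, we get

$$sv_1>9(C_0+1)\eta.\tag{8}$$

So $s>0$, and $|w_i-sv_i|\le sv_i/9$ for $i\ge1$. It follows that $w_{i+1}\ge2w_i$ for all $i\ge0$.

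*Local points.* Flip a nonempty set of switches in an example, and let $i$ be the largest index flipped. The value changes by at least $2(w_i-\sum_{j<i}w_j)$, in a direction independent of $w$. This quantity is at least $2\eta$, and it is at least $2(w_1-\eta)$ if $i\ge1$.

By (6) and (7), the direction determines the new sign. The only exception is flipping just $\delta_0$ in a gauge example, which gives another presented example. By Lemma 3.7, all local points are settled.

*Remote points.* By (6)–(8) and Lemma 3.1, the vector $w-sw^*$ has inner product at most $Cs$ in absolute value with every switch and every row in use. In (3) there are at most $N$ groups, and $|\nu_i|\le2N\Lambda(x)$. Therefore

$$|w\cdot x-s\,w^*\cdot x|\le3CsN^2\Lambda(x)<s\,|w^*\cdot x|$$

by Lemma 3.8. So the signs agree, and the examples form a teaching set.

*Counting.* Let $Z(h)$ be the set of points, free at $\delta_0$, whose label changes when $\delta_0$ is flipped. Such a point has $|w^*\cdot x|<2$, so it is local. It involves no flip of a switch $\delta_i$ with $i\ge1$, since that would give $|w^*\cdot x|\ge2(v_1-1)-3>2$. Hence $|Z(h)|\le8n$.

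On the other hand, $y+\delta_0\in Z(h)$ for every $y\in S$. So the outcome $h=h_0$ requires $R$ of the fillers to fall in a fixed set of at most $8n$ rows. This has probability at most

$$2^{R+\lceil\sqrt N\rceil}\Big(\frac{8n}{\beta_02^{N-|J|}}\Big)^R\le2^{-(1-12\alpha)N^2}.\qquad∎$$

## 4 Exact Teaching an LTF when more than half of the examples are accessible

Theorem 2.3 does not cover a set such as a facet of the cube together with one more example. That one example must determine the labels of half the cube, and for this we need to prescribe the signs of the weights.

**Lemma 4.1.** *Let $\kappa',\varepsilon>0$ and let $N$ be large. Let $B=-B\subseteq Q$ have density at most $2^{-\kappa'N}$, and let $\tau\in Q$. There are at least $2^{(1-\varepsilon)N^2}$ LTFs $h$ such that $h$ has a teaching set of at most $2(N-1)$ points outside $B$, and every $w$ representing $h$ satisfies $\tau_iw_i>0$ in every coordinate $i$.*

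*Proof.* Run Algorithm 1 with $D=Q$ and $\kappa\le\kappa'/6$. Let $E$ be the set of presented examples.

We first show that $h$ depends on every coordinate. By Lemma 3.6, any two different rows agree in at least two outer columns and differ in at least two. The two examples of a paired row differ in exactly two coordinates. So no two points of $E\cup-E$ are at Hamming distance one.

If $h$ ignored coordinate $i$, reflecting $E$ in that coordinate would give a teaching set disjoint from $E\cup-E$. This is impossible, since every teaching set contains the essential examples of $h$, and there is at least one [3, 4]. Thus all representations of $h$ have the same signs, and none has a zero coordinate.

Now reflect the cube by the coordinatewise product $\tau\circ\operatorname{sign}(w^*)$. This gives the weights the required signs. We must check that the reflected examples avoid $B$.

Fix $S$, a group $g$ in use, and the outcomes of all other groups. If $S$ is admissible, $w^*$ lies in an affine space of dimension at most $2K$ that does not depend on $G_g$. The $N$ coordinate hyperplanes give only $N^{O(1)}$ sign vectors on this space.

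Under the reference distribution, an example from $g$ is uniform outside boundedly many coordinates. So under the actual distribution, each fixed reflection sends it into $B$ with probability at most $C2^{3\kappa N-\kappa'N}$. A union bound over the sign vectors, the examples and the $2^{o(N)}$ sets $S$ gives failure probability $o(1)$.

Finally, at most $2^N$ functions have the same reflection. The count follows from Theorem 3.5. ∎

*Proof of Theorem 2.2.* Take $\kappa$ from Theorem 2.3 with $\beta=1/2$. If that theorem does not apply, some hyperplane $H$ through the origin satisfies $\mu(D\setminus H)<2^{-\kappa n}$. Then $H$ contains more than $3/8$ of $Q$.

By Fact 1, the equation of $H$ involves at most two coordinates. After permuting and reflecting coordinates, $H=\{x_{N-1}=x_N\}$. Identify $H\cap Q$ with $\{\pm1\}^{N-1}$. Its inaccessible points have density at most $2^{1-\kappa n}$ in it.

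Since $\mu(D)>1/2$, there is a point $p\in D\setminus H$. Replacing $p$ by $-p$ if necessary, assume $(p_{N-1},p_N)=(1,-1)$. Apply Lemma 4.1 on $H\cap Q$, with $\tau_i=-p_i$ for $i\le N-2$. We obtain $2^{(1-\varepsilon)n^2}$ functions $h'$, each with an accessible teaching set of size at most $2n-2$.

Extend $h'$ by setting $h(x)=x_{N-1}$ outside $H$. This is an LTF, as one sees by adding a large multiple of $e_{N-1}-e_N$ to the weights. Present the teaching set of $h'$, together with $p$ as a positive example.

Any consistent $w$ represents $h'$ on $H$, so $p_iw_i<0$ for $i\le N-2$. Then $p$ minimizes $w\cdot x$ among the points ending in $(1,-1)$. All these points are therefore positive, and their negatives are negative. So $w$ represents $h$. ∎

## 5 Exact Teaching an MLTF when the access function is an intersection of MLTFs $f_1,\dots,f_m$

*Proof of Theorem 2.4.* We return to $\{0,1\}^n$ and assume $\varepsilon\le1$. If $\mathbf 1-e_i$ is inaccessible, then by monotonicity every accessible example has $x_i=1$, and Lemma 2.1 applies. So assume that every $\mathbf 1-e_i$ is accessible.

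Let $r=\lfloor\varepsilon n/(4m)\rfloor$, and let $T_j$ consist of the $r$ heaviest variables of $f_j$. We claim that, once these are set to 1, $f_j$ rejects at most an $e^{-cn}$ fraction of the remaining assignments, where $c=c(m,\varepsilon)>0$.

Let $\theta$ be the threshold of $f_j$. Let $W$ and $\omega$ be the total and the least weight in $T_j$, and let $Z$ be the weighted sum of the other variables. If $\omega=0$, the claim is immediate. Otherwise Hoeffding's inequality gives, for uniform $x$,

$$\Pr\big[|Z-\mathbb EZ|>r\omega/8\big]\le2e^{-r^2/(32n)},\qquad\Pr\big[x\text{ has fewer than }r/4\text{ zeros in }T_j\big]\le e^{-r/8}.$$

For small $\kappa$, some accessible example avoids both events. Hence

$$\theta\le(W-r\omega/4)+(\mathbb EZ+r\omega/8)=W+\mathbb EZ-r\omega/8.$$

The first inequality now proves the claim.

Set all variables in $T=\bigcup_jT_j$ to 1. At least $(1-\varepsilon/4)n$ variables remain, and an exponentially small fraction of their assignments is inaccessible. Apply Lemma 4.1 with $\varepsilon/2$ and $\tau=\mathbf 1$. This gives at least $2^{(1-\varepsilon)n^2}$ functions $h'$ of the remaining variables. Each satisfies $h'(\mathbf 1)=1$ and has only representations with positive weights.

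The function $h=h'\wedge\bigwedge_{i\in T}x_i$ is an MLTF. Present the teaching set of $h'$, and present $\mathbf 1-e_i$ as a negative example for each $i\in T$. This takes at most $2n$ examples.

A consistent hypothesis agrees with $h'$ on the subcube, so its weights outside $T$ are positive. It accepts $\mathbf 1$ and rejects $\mathbf 1-e_i$, so its weights in $T$ are positive too. It therefore rejects every example with a zero in $T$, and it equals $h$. ∎

## 6 Related Work

In [5], Goldman and Kearns develop the teaching model in which every example is available. In [1], Kundu and Roth add access functions. They observe that an MLTF can be taught exactly if its minimal true and maximal false instances are accessible. For intersections of MLTFs, they teach the target only on the accessible domain. Our work differs in that the access function may be arbitrary, and we prove that teachable targets exist on the whole domain.

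In [3], Anthony, Brightwell and Shawe-Taylor show that the smallest teaching set of an LTF consists of its *essential* examples, those whose label can be changed without leaving the class. They also show that nested functions need only $n+1$ examples. Lozin et al. [6] find further functions with this property. The step of adding a variable at the cost of one example, used in Sections 4 and 5, comes from this line of work.

In [4], Anthony develops Zuev's identification of essential examples with the facets of a chamber of the threshold arrangement, and he bounds their average number by $2n$. These results allow the teacher the whole cube. Averaging them over the symmetries of the cube handles a forbidden set of density only $O(1/n)$.

In [7], Cardinal and Felsner study the least number of hyperplanes needed so that every chamber of an arrangement is bounded by one of them. The question was introduced for lines in [8]. For graphic arrangements, they show that every edge cut suffices, which is the analogue of Lemma 2.1. A smallest cut is optimal for chordal graphs, but not in general. In this language, we show that the threshold arrangement needs exactly half of its $2^n$ hyperplanes when $n$ is large.

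Zuev [9] proves that there are $2^{(1-o(1))n^2}$ LTFs, using Odlyzko's theorem [10] on the spans of random sign vectors. Theorem 2.2 recovers this exponent while confining all essential examples to an arbitrary majority of the cube. Our division into local and remote points follows Odlyzko's division of linear dependencies into short and long ones.

The use of Hadamard matrices to force rapidly growing weights is due to Håstad [11], and it was developed by Alon and Vu [12]. Our ruler is a simple variant that can be placed inside any dense set. The iteration of Lemma 3.2 follows the proof of Szemerédi's cube lemma, and the path argument in Lemma 3.4 is the undirected Gallai–Milgram argument. Lemma 3.7 includes the known description of Boolean linear functions on a slice; see [13]. Applying Fact 1 at many separated scales is also a standard device.

## 7 Conclusion

For large $n$, half of the examples must be forbidden to prevent all exact teaching of threshold functions. If fewer are forbidden, $2^{(1-o(1))n^2}$ functions can still be taught with $2n$ examples each.

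Our proof needs $n$ to be very large, and we do not know whether $2^{n-1}+1$ accessible examples teach some LTF for every $n$. We also do not know whether Theorem 2.4 extends to all monotone access functions of constant density, with no bound on $m$.

## References

[1] Gourab Kundu and Dan Roth. Teaching with examples in a real environment. University of Illinois at Urbana-Champaign.

[2] Paul Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[3] Martin Anthony, Graham Brightwell, and John Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Applied Mathematics*, 61:1–25, 1995.

[4] Martin Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

[5] Sally A. Goldman and Michael J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50:20–31, 1995.

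[6] Vadim Lozin, Igor Razgon, Viktor Zamaraev, Elena Zamaraeva, and Nikolai Yu. Zolotykh. Linear read-once and related Boolean functions. arXiv:1805.10159, 2018.

[7] Jean Cardinal and Stefan Felsner. Covering partial cubes with zones. arXiv:1312.2819, 2013.

[8] Prosenjit Bose, Jean Cardinal, Sébastien Collette, Ferran Hurtado, Matias Korman, Stefan Langerman, and Perouz Taslakian. Coloring and guarding arrangements. *Discrete Mathematics and Theoretical Computer Science*, 15, 2013.

[9] Yuri A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39:512–513, 1989.

[10] Andrew M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

[11] Johan Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

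[12] Noga Alon and Van H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[13] Yuval Filmus. Friedgut–Kalai–Naor theorem for slices of the Boolean cube. *Chicago Journal of Theoretical Computer Science*, 2016.
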